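# A Sharp Spectral Condition for the Gumbel Limit in High Dimensional Tests of Dependence Between Brain Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional connectivity between two brain regions can be tested by the largest sample correlation between their components. Xie and Kang (2016) derived a Gumbel null limit for this statistic when the correlation matrix within each region is sparse. We replace sparsity by a condition on explained variance. Roughly, the share of variance explained by $m$ principal components of one region, times the share explained by $m'$ principal components of the other, must stay below $\log(mm')/\log d$, where $d$ is the number of component pairs. Under this condition the Gumbel limit holds if and only if the product of the two leading eigenvalues is $o(d/\log d)$. A converse for prescribed spectra shows that the boundary is sharp. In particular, for two regions with $q$ components each and $0<a,b<1$, the limit holds for all correlation matrices with eigenvalues in $[a,q^b]$ if and only if $b<a(2-a)$. The results contain the theorem of Xie and Kang and apply even when the second moment of the number of exceedances diverges.

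## 1. Introduction

A functional brain network records which anatomic regions are active together. In an fMRI study each region is described by many component time series, so deciding on a single edge is already a high dimensional testing problem. Xie and Kang (2016) proposed to join two regions when the largest sample correlation between their components exceeds a Gumbel quantile. Their Theorem 1 justifies this threshold if, in a region with $q$ components, almost every component has a correlation above $(\log q)^{-1-\alpha_0}$ with only $q^{o(1)}$ others. Signals within a region often share sources at many spatial scales, and then this assumption fails. We ask how much dependence the Gumbel threshold can tolerate.

Gumbel limits for large sample correlations go back to Jiang (2004). For general covariance matrices, Cai, Liu and Xia (2013) and Xiao and Wu (2013) use weak dependence conditions in the tradition of Berman (1964). Stronger dependence has been treated for particular structures. Mittal and Ylvisaker (1975) and Li and Muirhead (2026) study slowly decaying correlations. Fan and Jiang (2019) and Jiang and Pham (2023) study equicorrelated and autoregressive populations. Heiny, Jiang, Pham and Qi (2026) pass the range of the usual second moment argument for one explicit Gaussian field. Hartigan (2014) bounds a general Gaussian maximum from below through the eigenvalues, but with a loss in the leading constant.

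The closest precedents come from hierarchical models. There the maximum keeps the centering of independent variables as long as the variance at each level stays below the normalized entropy of that level. See Bovier and Kurkova (2004) for the generalized random energy model, Bovier and Hartung (2015) for branching Brownian motion, and Fels and Hartung (2019) for the inhomogeneous free field. Bolthausen and Kistler (2006) compute the free energy of a nonhierarchical block model. The same balance governs Gaussian multiplicative chaos (Kahane, 1985; Berestycki, 2017). These arguments rest on a tree, a block structure or a Euclidean geometry.

In this article we show that no such structure is needed. The logarithm of the number of principal components can take the place of the entropy. This gives the null distribution under a condition on explained variance (Theorem 1), a converse for prescribed spectra (Theorem 2), and an exact criterion in terms of extreme eigenvalues (Theorem 3). We know of no earlier sharp spectral criterion of this kind, even for Gaussian arrays.

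Section 2 describes the model and Section 3 recalls the test. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. The appendix proves the theorems, and the supplementary material proves the lemmas.

## 2. Model and Hypotheses

For a region $v\in\{s,t\}$, let $\boldsymbol X_{k,v}=(X_{k,v,1},\dots,X_{k,v,q_v})^{\mathrm T}$ hold the components at scan $k$. The pairs $(\boldsymbol X_{k,s},\boldsymbol X_{k,t})$, $k=1,\dots,n$, are independent and identically distributed, and their law may depend on $n$. Write $\Upsilon_{vv}=(\rho_{vv,ij})$ for the correlation matrix within region $v$, and put $d=q_sq_t$. The null hypothesis is
$$
\mathrm H_0:\quad \boldsymbol X_{k,s}\text{ and }\boldsymbol X_{k,t}\text{ are independent.}
$$

Xie and Kang state the null as zero cross-correlation, but their proof uses independence. The two agree for jointly Gaussian data. In general zero correlation is not enough, since a common random scale leaves two centered regions uncorrelated while inflating the variance of every sample cross-correlation.

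## 3. Testing Procedure

Let $\hat\rho_{st,ij}$ be the Pearson correlation between component $i$ of region $s$ and component $j$ of region $t$. Test I of Xie and Kang uses
$$
T=n\max_{i,j}\hat\rho_{st,ij}^{\,2}-2\log d+\log\log d .
$$
It rejects at level $\alpha$ when $T$ exceeds the $1-\alpha$ quantile of
$$
F(x)=\exp\{-\pi^{-1/2}e^{-x/2}\}.
$$
(Their displayed formula for $F$ has $\pi^{1/2}$. Their quantile and their proof use $\pi^{-1/2}$.)

## 4. Theory

All limits are taken as $n\to\infty$, and conditions need only hold for large $n$. We assume throughout that $d\to\infty$ and $\log q_s\asymp\log q_t$, which is weaker than the assumption $q_s\asymp q_t$ of Xie and Kang. Constants do not depend on $n$, and $C$ may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_\infty$ for the largest absolute entry. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Put $\beta=(2\log d)^{1/2}$.

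### 4.1 Asymptotic Null Distribution

We use three conditions.

**(C1)** The standardized components $\tilde X_{k,v,i}$ satisfy one of the following, with positive constants that are uniform in $v$ and $i$.

- (i) $\mathsf E\exp(\eta_0\tilde X_{k,v,i}^2)\le K_0$, and $\log d=o(n^{1/3})$.
- (ii) $\mathsf E|\tilde X_{k,v,i}|^{4\gamma_1+4+\epsilon}\le K_0$, and $\max(q_s,q_t)\le c_1n^{\gamma_1+1/2}$.

These are the tail conditions of Xie and Kang, with $n^{1/5}$ relaxed to $n^{1/3}$. That range is familiar for independent components (Shao and Zhou, 2014). Our contribution concerns the next two conditions.

**(C2)** There are constants $\rho_0,c_0\in(0,1)$ and $0<\gamma<(1-\rho_0)/(1+\rho_0)$, and a sequence $\delta_n=o(1/\log d)$, with the following property. For $v=s,t$ there are a positive semidefinite $q_v\times q_v$ matrix $\Gamma_v$ and a set $\mathcal M_v$ of $o(q_v)$ indices such that:

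- every diagonal entry of $\Gamma_v$ is at most $1-c_0$;
- $|\rho_{vv,ij}|\le\rho_0$ and $|\Gamma_{v,ij}|\le\rho_0$ for distinct $i,j\notin\mathcal M_v$;
- for each $i\notin\mathcal M_v$, at most $q_v^\gamma$ indices $j\notin\mathcal M_v\cup\{i\}$ have $|\rho_{vv,ij}-\Gamma_{v,ij}|>\delta_n$.

Thus $\Upsilon_{vv}$ is a factor part $\Gamma_v$, of any rank, plus a sparse remainder. Fix a spectral decomposition
$$
\Gamma_v=\sum_{f=1}^{q_v}\lambda_{v,f}\,e_{v,f}e_{v,f}^{\mathrm T},\qquad \lambda_{v,1}\ge\lambda_{v,2}\ge\cdots,
$$
and let $\ell_{v,if}=\lambda_{v,f}^{1/2}e_{v,f}(i)$ be the loadings. For $1\le m<q_v$ define
$$
\nu_v(m)=\mathsf{Card}\Big\{f\le m:\ \lambda_{v,f}>\frac{q_v}{m\log d}\Big\},\qquad
h_v(m)=\max_i\sum_{f\le\nu_v(m)}\ell_{v,if}^2,
$$
and set $h_v(q_v)=1$. So $h_v(m)$ is the largest share of a component's variance that the first $m$ factors explain, with very weak factors not counted.

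**(C3)** There is a constant $K$ such that, for all $1\le m\le q_s$ and $1\le m'\le q_t$ with $mm'<d$,
$$
\{h_s(m)h_t(m')\log d\}^{1/2}\le\{\log(mm')\}^{1/2}-2\{\log\log(emm')\}^{1/2}+K. \tag{1}
$$

A simple sufficient form of (1) is $h_s(m)h_t(m')\log d\le c\log(mm')+C$ with $c<1$. The sparsity condition (C1.1) of Xie and Kang implies (C2) with $\Gamma_s=\Gamma_t=0$, and then the left side of (1) is zero.

To state the result, let $g_{ff'}$ be independent standard normal variables. For $N\le\min(q_s,q_t)$ put
$$
Y_{ij}=\sum_{f,f'\le N}\ell_{s,if}\ell_{t,jf'}\,g_{ff'},\qquad
W_N=\frac1d\sum_{i,j}\cosh(\beta Y_{ij})\,e^{-\beta^2\mathsf{Var}(Y_{ij})/2}.
$$
Also put
$$
\kappa_n=\lambda_{s,1}\lambda_{t,1}\,\frac{\log d}{d}.
$$

**Theorem 1.** *Assume $\mathrm H_0$ and (C1)–(C3).*

*(a) $T$ converges in distribution to $F$ if and only if $\kappa_n\to0$.*

*(b) Whether or not $\kappa_n\to0$, for any integers $N_n\to\infty$ with $N_n\le\min(q_s,q_t)$ and every $x\in\mathbb R$,*
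$$
\mathsf P(T\le x)-\mathsf E\{F(x)^{W_{N_n}}\}\to0 .
$$

Theorem 1 of Xie and Kang follows by taking $\Gamma_s=\Gamma_t=0$. Since $\mathsf EW_N=1$, part (b) and Jensen's inequality show that any asymptotic size distortion is conservative. It is caused by the leading factors alone, because $N_n$ may grow arbitrarily slowly.

The decomposition in (C2) need not be found in advance. One can work with the principal components of the correlation matrices themselves.

**Corollary 1.** *Assume $\mathrm H_0$ and (C1), and let $|\rho_{vv,ij}|\le\rho_0<1$ for $i\ne j$. Compute $h_v$ from $\Upsilon_{vv}$ in place of $\Gamma_v$. Suppose that for every $\eta>0$ there is a $K$ such that (1) holds whenever $mm'\le d^{1-\eta}$. Then $T$ converges in distribution to $F$ if and only if*
$$
\lambda_{\max}(\Upsilon_{ss})\,\lambda_{\max}(\Upsilon_{tt})=o(d/\log d).
$$

### 4.2 Optimality of the Spectral Condition

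Let $q_v=2^p$ and index the components by $i\in\{0,1\}^p$. The Walsh basis is
$$
e_f(i)=q_v^{-1/2}(-1)^{\sum_r f_ri_r},\qquad f-1=\sum_{r=1}^pf_r2^{r-1},\quad f_r\in\{0,1\}.
$$
For any numbers $\lambda_{v,1}\ge\dots\ge\lambda_{v,q_v}\ge0$ with sum $q_v$, the matrix $\sum_f\lambda_{v,f}e_fe_f^{\mathrm T}$ is a correlation matrix with exactly these eigenvalues. We call it the Walsh matrix of the spectrum. Write
$$
V_v(m)=q_v^{-1}\sum_{f\le m}\lambda_{v,f}
$$
for the proportion of explained variance. The function $h_v$ of the Walsh matrix satisfies $V_v(m)-1/\log d\le h_v(m)\le V_v(m)$. Replacing $h_v$ by $V_v$ in (1) therefore changes only the constant $K$.

**Theorem 2.** *Assume $\mathrm H_0$ and (C1). Let $q_s,q_t$ be powers of two, and let $\Upsilon_{ss},\Upsilon_{tt}$ be the Walsh matrices of two arbitrary spectra. For any $m\le q_s$ and $m'\le q_t$, which may depend on $n$, put*
$$
D_n=\{V_s(m)V_t(m')\log d\}^{1/2}-\{\log(mm')\}^{1/2}.
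$$

*(a) If $D_n\to\infty$, then $T\to-\infty$ in probability.*

*(b) If $D_n$ is bounded below, $mm'\to\infty$, and $mm'\le d^{1-\eta}$ for some $\eta>0$, then $T$ does not converge in distribution to $F$.*

The leading term of (1) is thus the right one for every shape of spectrum. Section 5 shows that the $\log\log$ term cannot be deleted. For classes defined by extreme eigenvalues, the two theorems meet exactly, including on the boundary.

**Theorem 3.** *Fix $a_s,a_t,b_s,b_t\in(0,1)$. Consider all sequences of models that satisfy $\mathrm H_0$ and (C1), have $q_s=q_t=q$, and have all eigenvalues of $\Upsilon_{vv}$ in $[a_v,q^{b_v}]$ for $v=s,t$. Then $T$ converges in distribution to $F$ along every such sequence if and only if*
$$
b_s<2a_s,\qquad b_t<2a_t,\qquad b_s+b_t<2(a_s+a_t-a_sa_t). \tag{2}
$$

When $a_s=a_t=a$ and $b_s=b_t=b$, condition (2) reads $b<a(2-a)$. By comparison, the eigenvalue bound that Xie and Kang give for their condition requires $\lambda_{\max}=q^{o(1)}$.

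## 5. Examples

In both examples $q_s=q_t=q$ is a power of four, the two regions have the same correlation matrix, and $\mathrm H_0$ and (C1) hold.

**Model 1 (Large Blocks).** Each region has $\sqrt q$ blocks of size $\sqrt q$, with correlation $r\in(0,1)$ within blocks and zero between them. This is a Walsh matrix with eigenvalues in $[1-r,q^{1/2}]$. By Theorem 3, and by Theorem 2(b) with $m=m'=\sqrt q$, the Gumbel limit holds if and only if $r<2^{-1/2}$. For these $r$, Theorem 3 gives the same limit for every correlation matrix with this spectrum.

In the approximating Gaussian array, of order $d^{3/2}$ pairs of entries have correlation $r^2$. Each pair exceeds the threshold jointly with probability $d^{-2/(1+r^2)+o(1)}$. The second moment of the number of exceedances therefore diverges once $r>3^{-1/2}$, so the method of moments used by Xie and Kang cannot cover the whole range.

At $r=2^{-1/2}$, take $\Gamma_v=\Upsilon_{vv}-(1-r)I$. Then (C2) holds, $\kappa_n\to0$, and $h_v(m)\le r\min(m/\sqrt q,1)$ for $m<q$. For $m,m'<q$ this gives
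$$
h_s(m)h_t(m')\log d\le\min(mm'/q,1)\log q\le\log(emm').
$$
For $m<q=m'$ the left side is at most $\sqrt2\min(m/\sqrt q,1)\log q\le\log(emq)$, as one sees by separating $m\le\sqrt q/2$ from $m>\sqrt q/2$. So (1) holds with its $\log\log$ term deleted, and yet the Gumbel limit fails.

**Model 2 (Factors at All Scales).** Fix $0<c<1$ and $0<\omega\le1$. Let $\Upsilon_{vv}=\Gamma_v+(1-c)I$, where $\Gamma_v$ has the Walsh eigenvectors and
$$
q^{-1}\sum_{f\le m}\lambda_{v,f}=c\,\{\log(em)/\log(eq)\}^{\omega}.
$$
If $\omega\ge1/2$, the inequality of arithmetic and geometric means gives $h_s(m)h_t(m')\log d\le c\log(e^2mm')$ for $mm'<d$, so (C3) holds. Moreover $\kappa_n\sim2c^2(\log q)^{1-2\omega}$. Hence the Gumbel limit holds for $\omega>1/2$, although $\lambda_{\max}\asymp q/(\log q)^\omega$. For $\omega=1/2$ it fails, and Theorem 1(b) gives the correct approximation. For $\omega<1/2$, Theorem 2(a) with $m=m'=1$ gives $T\to-\infty$.

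## 6. Discussion

The Gumbel threshold for the largest cross-correlation remains valid far outside the sparse setting. It is enough to control how quickly the two regions together accumulate explained variance, and strong dependence in one region can be offset by weak dependence in the other.

The converse concerns the least favorable matrices with a given spectrum, and we do not claim that (C3) is necessary for each individual matrix. For general spectra, Theorems 1 and 2 leave a window of width $\{\log\log(mm')\}^{1/2}$ below the boundary $\{\log(mm')\}^{1/2}$, and we have not determined the exact correction there. The residual-based Test II of Xie and Kang is not treated here.

## Appendix: Proof of Main Theorems

Put $u(x)=(2\log d-\log\log d+x)^{1/2}$ and $\mu(x)=\pi^{-1/2}e^{-x/2}$. For fixed $x$, Mills' ratio gives
$$
2d\,\bar\Phi(u(x))\to\mu(x),\qquad u(x)-\beta\to0,\qquad \beta\{u(x)-u(0)\}\to x/2. \tag{3}
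$$

We use the following consequence of Gaussian hypercontractivity (Nelson, 1973). Let $\zeta,\zeta'$ be jointly Gaussian standard normal vectors with $\mathsf{Cov}(\zeta,\zeta')=\rho I$. For measurable functions $f_1,f_2$ with values in $[0,1]$,
$$
\mathsf E f_1(\zeta)f_2(\zeta')\le\{\mathsf Ef_1(\zeta)\,\mathsf Ef_2(\zeta')\}^{1/(1+|\rho|)}. \tag{4}
$$

The proof of Theorem 1 needs three lemmas. The first two reduce the problem to a Gaussian factor model.

**Lemma 1.** *Assume $\mathrm H_0$ and (C1), and let $Z\sim\mathrm N(0,\Upsilon_{ss}\otimes\Upsilon_{tt})$. For arbitrary correlation matrices and every $x$,*
$$
\mathsf P(T\le x)-\mathsf P\{|Z|_\infty\le u(x)\}\to0 .
$$

**Lemma 2.** *Assume (C2). Let $\tilde\Upsilon_v$ be $\Gamma_v$ with its diagonal replaced by ones, and let $\tilde Z\sim\mathrm N(0,\tilde\Upsilon_s\otimes\tilde\Upsilon_t)$. For every $x$,*
$$
\mathsf P\{|Z|_\infty\le u(x)\}-\mathsf P\{|\tilde Z|_\infty\le u(x)\}\to0 .
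$$

The third lemma is the main step, and it requires some notation. With $\mathbf 1_i$ the $i$th coordinate vector of $\mathbb R^{q_v}$, define the unit vectors
$$
w_{v,i}=\big(\ell_{v,i1},\dots,\ell_{v,iq_v},\ (1-\Gamma_{v,ii})^{1/2}\mathbf 1_i\big)\in\mathbb R^{2q_v}.
$$
Their Gram matrix is $\tilde\Upsilon_v$. Let $G$ be a $2q_s\times2q_t$ array of independent standard normal variables, viewed as a vector. We may take $\tilde Z_{ij}=(w_{s,i}\otimes w_{t,j})\cdot G$.

Call the last $q_s\times q_t$ block of coordinates the corner. Let $x_{ij}$ be $w_{s,i}\otimes w_{t,j}$ with its corner set to zero. Then
$$
\tilde Z_{ij}=x_{ij}\cdot G+(1-|x_{ij}|^2)^{1/2}\,G_{q_s+i,\,q_t+j},\qquad |x_{ij}|^2\le1-c_0^2. \tag{5}
$$

For $0\le k\le k_v:=\lceil\log_2q_v\rceil$, put $m_{v,k}=\min(2^k,q_v)$. For $k<k_v$, let $P_{v,k}$ project $\mathbb R^{2q_v}$ onto its first $\nu_v(m_{v,k})$ coordinates. Put $P_{v,-1}=0$ and $P_{v,k_v}=I$. These projections increase with $k$, and
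$$
\max_i|P_{v,k}w_{v,i}|^2=h_v(m_{v,k}).
$$

For a complex vector $y$, let $\mathcal E(y)=\exp(y\cdot G-y\cdot y/2)$, where the dot product is bilinear. With $\Pi_{kl}=P_{s,k}\otimes P_{t,l}$ and $z\in\mathbb C$, define
$$
M_{kl}(z)=\frac1{2d}\sum_{i,j}\sum_{\pm}\mathcal E(\pm z\,\Pi_{kl}x_{ij}),\qquad M(z)=M_{k_sk_t}(z).
$$
For real $y$,
$$
|\mathcal E(zy)|=e^{(\operatorname{Im}z)^2|y|^2/2}\,\mathcal E((\operatorname{Re}z)y),\qquad \mathsf E\,\mathcal E(y)=1. \tag{6}
$$

**Lemma 3.** *Assume (C2) and (C3), and fix $R>0$. There is a $C$ such that, for $|z-\beta|\le R$, $0\le k\le k_s$ and $0\le l\le k_t$,*
$$
\mathsf E\big|M_{kl}(z)-M_{k-1,l}(z)-M_{k,l-1}(z)+M_{k-1,l-1}(z)\big|\le C(1+k+l)^{-9/4}.
$$

**Proof of Theorem 1.** Fix $x$, and write $u=u(x)$ and $\mu=\mu(x)$. We prove (b) first.

*Step 1: conditioning.* Let $p_{ij}$ be the conditional probability of $|\tilde Z_{ij}|>u$ given the entries of $G$ outside the corner. By (5), these events are conditionally independent.

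The quantity $\mathsf Ep_{ij}^2$ is the probability that two standard normal variables with correlation $|x_{ij}|^2$ both exceed $u$ in absolute value. By (3)–(5) it is at most $(C/d)^{2/(2-c_0^2)}=o(1/d)$. Since $|\prod(1-p_{ij})-\exp(-\sum p_{ij})|\le\sum p_{ij}^2$, Lemmas 1 and 2 give
$$
\mathsf P(T\le x)=\mathsf E\exp\Big(-\sum_{i,j}p_{ij}\Big)+o(1). \tag{7}
$$

For $0\le\sigma<1$ and real $r,y$, evaluating the Gaussian integral gives
$$
\frac1{\sqrt{1-\sigma^2}}\,\phi\Big(\frac{r-y}{\sqrt{1-\sigma^2}}\Big)
=\phi(r)\int_{\mathbb R}e^{(r+\mathrm i\zeta)y-(r+\mathrm i\zeta)^2\sigma^2/2}\,\phi(\zeta)\,\mathrm d\zeta .
$$
Apply this with $y=\pm x_{ij}\cdot G$ and $\sigma=|x_{ij}|$, and integrate over $r>u$. We obtain
$$
\sum_{i,j}p_{ij}=2d\int_u^\infty\!\!\int_{\mathbb R}M(r+\mathrm i\zeta)\,\phi(\zeta)\phi(r)\,\mathrm d\zeta\,\mathrm dr. \tag{8}
$$

*Step 2: reduction to the leading factors.* Fix $J\ge1$ and $R>0$. Summing the bound of Lemma 3 over $\max(k,l)>J$ gives
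$$
\sup_{|z-\beta|\le R}\mathsf E|M(z)-M_{JJ}(z)|\le C_RJ^{-1/4}. \tag{9}
$$
For real $y$ we have $\partial_z\mathcal E(zy)=(y\cdot G-z|y|^2)\mathcal E(zy)$. By (6) and a Gaussian change of measure,
$$
\mathsf E|\partial_z\mathcal E(zy)|\le e^{(\operatorname{Im}z)^2|y|^2/2}\big(|y|+|\operatorname{Im}z|\,|y|^2\big). \tag{10}
$$
By (C3), $|\Pi_{JJ}x_{ij}|\le C_J/\beta$. So (10) shows that $\mathsf E|M_{JJ}(z)-M_{JJ}(\beta)|\to0$ uniformly on $|z-\beta|\le R$. Letting $J\to\infty$ in (9), we get
$$
\sup_{|z-\beta|\le R}\mathsf E|M(z)-M(\beta)|\to0\qquad\text{for every }R.
$$

The measure $2d\,\phi(r)\,\mathrm dr$ on $(u,\infty)$ has total mass tending to $\mu$, and its mass outside $[\beta-1,\beta+1]$ tends to zero. By (5) and (6), $\mathsf E|M(r+\mathrm i\zeta)|\le e^{(1-c_0^2)\zeta^2/2}$, which is integrable against $\phi(\zeta)$. Therefore (8) yields
$$
\mathsf E\Big|\sum_{i,j}p_{ij}-\mu M(\beta)\Big|\to0. \tag{11}
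$$

Identify $g_{ff'}$ with $G_{ff'}$. Then $W_N=\mathsf E\{M(\beta)\mid g_{ff'},\ f,f'\le N\}$. For fixed $J$ and large $n$, the variable $M_{JJ}(\beta)$ depends only on the $g_{ff'}$ with $f,f'\le N_n$. Hence
$$
\mathsf E|W_{N_n}-M(\beta)|\le2\,\mathsf E|M(\beta)-M_{JJ}(\beta)|.
$$
By (9) the left side tends to zero. Together with (7) and (11), this proves (b).

*Step 3: sufficiency in (a).* Integrating (10) over $z\in[0,\beta]$ gives $\mathsf E|\mathcal E(\beta y)-1|\le\beta|y|$. Hence
$$
\mathsf E|W_N-1|\le\beta\Big\{\frac1d\sum_{i,j}\mathsf{Var}(Y_{ij})\Big\}^{1/2}\le N(2\kappa_n)^{1/2}.
$$
If $\kappa_n\to0$, apply (b) with $N_n\to\infty$ so slowly that $N_n^2\kappa_n\to0$.

*Step 4: necessity in (a).* Suppose $T$ converges to $F$. By (b), $\mathsf Ee^{-\mu W_{N_n}}\to e^{-\mu}$, while $\mathsf EW_{N_n}=1$. The function
$$
w\mapsto e^{-\mu w}-e^{-\mu}+\mu e^{-\mu}(w-1)
$$
is nonnegative, and it is bounded away from zero outside each neighborhood of $1$. So $W_{N_n}\to1$ in probability. The convergence also holds in $L^1$, because $\mathsf E|W_N-1|=2\mathsf E(1-W_N)_+$. Conditioning on $g_{11}$ gives $W_1\to1$ in $L^1$.

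Assume that $\kappa_n\ge\kappa_0>0$ along a subsequence. Since $\lambda_{v,1}\le q_v$ in both regions, we have $\lambda_{v,1}\ge\kappa_0q_v/\log d$ in both. The first factor is therefore counted in $h_v(m)$ for any fixed $m>1/\kappa_0$, and (C3) gives $\beta|\ell_{s,i1}\ell_{t,j1}|\le C$ for all $i,j$. Along the subsequence $W_1$ is then bounded in $L^4$, so $W_1\to1$ in $L^2$. This forces $\mathsf E\{W_1(g_{11}^2-1)\}\to0$. But
$$
\mathsf E\{W_1(g_{11}^2-1)\}=\frac{\beta^2}d\sum_{i,j}\ell_{s,i1}^2\ell_{t,j1}^2=2\kappa_n,
$$
a contradiction. $\square$

**Proof of Corollary 1.** Here $\lambda_{v,f}$, $e_{v,f}$, $\nu_v$ and $h_v$ refer to $\Upsilon_{vv}$. Put $\omega=(1-\rho_0)/2$ and $\rho_1=\rho_0+\omega$, and fix $0<\gamma<(1-\rho_1)/(1+\rho_1)$. With $m_v=\lceil q_v^{1-\gamma/2}\rceil$, define
$$
\Xi_v=\omega\sum_{f>\nu_v(m_v)}\lambda_{v,f}\,e_{v,f}e_{v,f}^{\mathrm T},\qquad \Gamma_v=\Upsilon_{vv}-\Xi_v.
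$$
Both matrices are positive semidefinite, and $|\Xi_v|_\infty\le\omega$. So the off-diagonal entries of $\Gamma_v$ are at most $\rho_1$ in absolute value.

Every eigenvalue in the sum is at most $q_v/m_v\le q_v^{\gamma/2}$. Each row of $\Xi_v$ therefore has squared norm at most $q_v^{\gamma/2}$. At most $q_v^{\gamma/2}(\log d)^4\le q_v^\gamma$ of its entries exceed $(\log d)^{-2}$ in absolute value.

Applying (1) at $(m_s,q_t)$ and at $(q_s,m_t)$ shows that $h_v(m_v)$ is bounded away from $1$. Hence $\Xi_{v,ii}\ge\omega\{1-h_v(m_v)\}\ge c_0$ for some $c_0>0$. This verifies (C2), with $\rho_1$ in place of $\rho_0$.

The matrix $\Gamma_v$ has the same ordered eigenvectors as $\Upsilon_{vv}$, and its eigenvalues are no larger. Its function $h$ is therefore at most $h_v$, so (1) holds for it when $mm'\le d^{1-c_0/2}$. When $d^{1-c_0/2}<mm'<d$, the left side of (1) for $\Gamma_s,\Gamma_t$ is at most $\{(1-c_0)\log d\}^{1/2}$, and (1) holds again. This verifies (C3).

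Finally, $\kappa_n$ is the same for the two pairs of matrices unless $\nu_v(m_v)=0$ for some $v$. In that case both values are at most $q_v^{\gamma/2-1}\log d=o(1)$. Theorem 1(a) completes the proof. $\square$

**Proof of Theorem 2.** By Lemma 1 it suffices to study
$$
Z_{ij}=\sum_{f,f'}(\lambda_{s,f}\lambda_{t,f'})^{1/2}e_f(i)e_{f'}(j)\,g_{ff'}.
$$
Round $m,m'$ up to powers of two $\bar m,\bar m'$, and put $N=\bar m\bar m'\le4mm'$. Let $U_{ij}$ be the part of the sum with $f\le\bar m$ and $f'\le\bar m'$, divided by its standard deviation $\sigma=\{V_s(\bar m)V_t(\bar m')\}^{1/2}$.

The first $2^k$ Walsh vectors depend only on the first $k$ digits of the index. So there are at most $N$ distinct variables $U_{ij}$. Also $U_{ij}=\sigma Z_{ij}+(1-\sigma^2)^{1/2}\zeta$, with $\zeta$ standard normal and independent of $Z_{ij}$. Split according to whether $|U|_\infty>B$. For $B>0$ and $u=u(x)$,
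$$
\mathsf P(|Z|_\infty>u)\le2N\bar\Phi(B)+2d\,\bar\Phi(u)\,\mathsf P\{(1-\sigma^2)^{1/2}\zeta\le B-\sigma u\}. \tag{12}
$$
By (3), $\sigma u-(2\log N)^{1/2}\ge\sqrt2D_n-2$ for large $n$.

For (a), take $B=(2\log N)^{1/2}+D_n$. The first term of (12) is at most $e^{-D_n^2/2}$, and $B-\sigma u\to-\infty$. So $\mathsf P(T>x)\to0$ for every $x$.

For (b), take $B=(2\log N)^{1/2}$. The first term is at most $1/B\to0$. For large $n$ we have $B-\sigma u\le C$, where $C>0$ does not depend on $x$. If $\sigma^2\ge1-\eta/2$, then $B-\sigma u<0$ for large $n$, and the last probability in (12) is at most $1/2$. Otherwise it is at most $\Phi(C\sqrt{2/\eta})$. Hence
$$
\limsup_n\mathsf P(T>x)\le c\,\mu(x)
$$
for all $x$, with a single constant $c<1$. For large $x$ this is smaller than $1-e^{-\mu(x)}=1-F(x)$. $\square$

**Proof of Theorem 3.** Condition (2) can be rewritten as
$$
1-a_s<1-\frac{b_s}2,\qquad 1-a_t<1-\frac{b_t}2,\qquad (1-a_s)(1-a_t)<1-\frac{b_s+b_t}2. \tag{13}
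$$

Suppose (13) holds, and take $\Gamma_v=\Upsilon_{vv}-a_vI$. This matrix is positive semidefinite with diagonal $1-a_v$, so (C2) holds. For $m<q$ we have $h_v(m)\le1-a_v$, and $h_v(m)=0$ unless $m>q^{1-b_v}/\log d$. Suppose $h_s(m)h_t(m')\neq0$ and $mm'<d$.

- If $m,m'<q$, the product is at most $(1-a_s)(1-a_t)$, and $\log(mm')/\log d\ge1-(b_s+b_t)/2-o(1)$.
- If $m'=q$, the product is at most $1-a_s$, and $\log(mm')/\log d\ge1-b_s/2-o(1)$. The case $m=q$ is symmetric.

So (13) implies (C3). Also $\kappa_n\le q^{b_s+b_t-2}\log d\to0$, and Theorem 1(a) applies.

Suppose (13) fails. Let $q\asymp n$ run through powers of two, and put $m_v=\lceil q^{1-b_v}\rceil$. Take Gaussian data whose correlation matrix in region $v$ is the Walsh matrix with $m_v$ eigenvalues equal to $a_v+(1-a_v)q/m_v$ and the rest equal to $a_v$. These eigenvalues lie in $[a_v,q^{b_v}]$, and $V_v(m_v)\ge1-a_v$.

According to which inequality in (13) fails, choose $(m,m')=(m_s,q)$, $(q,m_t)$ or $(m_s,m_t)$. Then $D_n\ge-o(1)$, and Theorem 2(b) applies. $\square$

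## Supplementary Material: Proof of Technical Lemmas

### S.1 The Spectral Estimate

For real $z$, the variable $M_{kl}(z)$ is the likelihood ratio of a randomly shifted Gaussian vector. This view of multiplicative chaos is due to Shamov (2016). We test the increments of $M_{kl}$ against a bounded function. After a little smoothing, the gradient and Hessian of that function have dimension-free bounds, and the eigenvalues then show that few of the shifts can be aligned with them.

For a finite family $y=(y_i)$ of real vectors, put
$$
\mathcal N(y)=\sup_{|\theta|=1}\ \operatorname{avg}_i\,(\theta\cdot y_i)^2 .
$$
This is the spectral norm of the Gram matrix divided by the size of the family. It has three elementary properties.

- It does not increase when one fixed linear contraction is applied to all the $y_i$.
- For the family $(y_i\otimes y'_j)_{i,j}$ it equals $\mathcal N(y)\mathcal N(y')$.
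- For the family $(y_i\otimes y'_i)_i$ it is at most $\mathcal N(y)\max_i|y_i'|^2$. Indeed, for any matrix $\Theta$ we have $(y_i^{\mathrm T}\Theta y_i')^2\le|\Theta^{\mathrm T}y_i|^2|y_i'|^2$ and $\operatorname{avg}_i|\Theta^{\mathrm T}y_i|^2\le\mathcal N(y)|\Theta|^2$.

**Proof of Lemma 3.** Put $Q_{v,k}=P_{v,k}-P_{v,k-1}$ and $h_v^+=\max(h_v,1/\log d)$.

*Step 1: one band of factors.* We claim that
$$
\mathcal N\big((Q_{v,k}w_{v,i})_i\big)\le3h_v^+(m)/m,\qquad m=m_{v,k}. \tag{S1}
$$
We may assume $Q_{v,k}\ne0$. Let $m^-=m_{v,k-1}$, with the conventions $m_{v,-1}=0$ and $\nu_v(0)=0$. The first factor in the band is $f=\nu_v(m^-)+1$.

If $\nu_v(m^-)=m^-$, then $f\ge m/2$ and $f\lambda_{v,f}\le\sum_{f'\le f}\lambda_{v,f'}\le q_vh_v(m)$. Otherwise $f\le m^-$ and $f$ is not counted in $\nu_v(m^-)$, so $\lambda_{v,f}\le q_v/(m^-\log d)$, with $m^-\ge m/2$. In both cases
$$
\lambda_{v,f}/q_v\le2h_v^+(m)/m.
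$$
For $k<k_v$ the Gram matrix in (S1) has norm $\lambda_{v,f}$. For $k=k_v$ it has norm at most $\lambda_{v,f}+1$, and then $m=q_v$ and $h_v(m)=1$. This proves (S1).

*Step 2: an interpolating surface.* From now on let $m=m_{s,k}$, $m'=m_{t,l}$ and
$$
\Lambda=\log(emm')\asymp1+k+l.
$$
By (6), the expectation in the lemma is at most $4e^{R^2/2}$. We may therefore assume that $\Lambda$ exceeds a large constant. Put $H=h_s^+(m)h_t^+(m')$. Then
$$
\frac{\beta\,|\Pi_{kl}x_{ij}|}{\sqrt2}\le\sqrt\Lambda-2\sqrt{\log\Lambda}+K,\qquad |z|^2H\le C\Lambda. \tag{S2}
$$
For $mm'<d$ both bounds follow from (C3) and $h_v\le1$. For $mm'=d$ they follow from (5) and $\log d\le\Lambda$.

For $r,r'\in[0,1]$ define
$$
y_{ij}=\{(P_{s,k-1}+rQ_{s,k})\otimes(P_{t,l-1}+r'Q_{t,l})\}\,x_{ij}.
$$
Let $y^{(1)}_{ij}=\partial_ry_{ij}$, $y^{(2)}_{ij}=\partial_{r'}y_{ij}$ and $y^{(12)}_{ij}=\partial_r\partial_{r'}y_{ij}$. All four vectors have norm at most $|\Pi_{kl}x_{ij}|\le H^{1/2}$. The three derivatives are obtained, respectively, from
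$$
Q_{s,k}w_{s,i}\otimes P_{t,l}w_{t,j},\qquad P_{s,k}w_{s,i}\otimes Q_{t,l}w_{t,j},\qquad Q_{s,k}w_{s,i}\otimes Q_{t,l}w_{t,j}
$$
by diagonal contractions that do not depend on $(i,j)$. After reordering the tensor factors, $y^{(1)}_{ij}\otimes y^{(2)}_{ij}$ is therefore a fixed contraction of
$$
(Q_{s,k}w_{s,i}\otimes P_{s,k}w_{s,i})\otimes(Q_{t,l}w_{t,j}\otimes P_{t,l}w_{t,j}).
$$
By (S1) and the properties of $\mathcal N$,
$$
\mathcal N(y^{(12)})\le\frac{9H}{mm'},\qquad \mathcal N(y^{(1)}\otimes y^{(2)})\le\frac{9H^2}{mm'}. \tag{S3}
$$

*Step 3: duality and smoothing.* Let $\Delta$ be the mixed difference in the lemma. Treating real and imaginary parts separately, we have $\mathsf E|\Delta|\le2\sup_\varphi|\mathsf E\varphi(G)\Delta|$, where $\varphi$ ranges over measurable functions with values in $[-1,1]$. The terms of $M_{kl}$ with the minus sign are handled by replacing $\varphi(G)$ with $\varphi(-G)$, so we consider only the plus sign.

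The function $\Psi(y)=\mathsf E\varphi(G)\mathcal E(y)$ is entire. The mixed difference of $\Psi(zy_{ij})$ over the corners of $[0,1]^2$ is the integral of
$$
I_{ij}=z^2\,\nabla^2\Psi(zy_{ij})\cdot(y^{(1)}_{ij}\otimes y^{(2)}_{ij})+z\,\nabla\Psi(zy_{ij})\cdot y^{(12)}_{ij}.
$$
It suffices to show that $\operatorname{avg}_{ij}|I_{ij}|\le C\Lambda^{-9/4}$, uniformly in $r,r'$ and $\varphi$.

Put $\tau=\Lambda^{-1/2}\le1/2$ and $\varphi_\tau(y)=\mathsf E\varphi(y+\sqrt\tau G)$. Then
$$
\nabla\varphi_\tau(y)=\tau^{-1/2}\,\mathsf E\{\varphi(y+\sqrt\tau G)G\},\qquad
\nabla^2\varphi_\tau(y)=\tau^{-1}\,\mathsf E\{\varphi(y+\sqrt\tau G)(GG^{\mathrm T}-I)\}.
$$
By Bessel's inequality, $|\nabla\varphi_\tau|\le\tau^{-1/2}$ and $|\nabla^2\varphi_\tau|\le\sqrt2/\tau$ everywhere, the latter in Frobenius norm.

For real $y$ we have $\Psi(y)=\mathsf E\varphi(G+y)=\mathsf E\varphi_\tau(\sqrt{1-\tau}\,G+y)$. Differentiating and changing measure gives
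$$
\nabla^p\Psi(y)=\mathsf E\big\{(\nabla^p\varphi_\tau)(\sqrt{1-\tau}\,G)\ \mathcal E(y/\sqrt{1-\tau})\big\},\qquad p=1,2.
$$
Both sides are entire in $y$, so the identity also holds for complex $y$. Thus
$$
I_{ij}=\mathsf E\big\{\xi_{ij}\,\mathcal E(zy_{ij}/\sqrt{1-\tau})\big\},\qquad
\xi_{ij}=z^2\,\nabla^2\varphi_\tau\cdot(y^{(1)}_{ij}\otimes y^{(2)}_{ij})+z\,\nabla\varphi_\tau\cdot y^{(12)}_{ij}.
$$
The derivatives in $\xi_{ij}$ are evaluated at $\sqrt{1-\tau}\,G$, a point that does not depend on $(i,j)$. We can therefore apply (S3) for each value of $G$. Together with (S2), it shows that for a suitable constant $C_1$ the variables $\tilde\xi_{ij}=|\xi_{ij}|/(C_1\Lambda^{3/2})$ satisfy
$$
0\le\tilde\xi_{ij}\le1,\qquad \operatorname{avg}_{ij}\tilde\xi_{ij}^{\,2}\le e^{-\Lambda}. \tag{S4}
$$

*Step 4: Hölder's inequality.* Put $\tilde y_{ij}=(\operatorname{Re}z)\,y_{ij}/\sqrt{1-\tau}$. By (6),
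$$
|\mathcal E(zy_{ij}/\sqrt{1-\tau})|\le e^{R^2}\mathcal E(\tilde y_{ij}).
$$
Since $\Lambda\le\beta^2$, we have $|\operatorname{Re}z|/\sqrt{1-\tau}\le\beta(1+C\Lambda^{-1/2})$. So, for large $\Lambda$, (S2) gives
$$
\frac{|\tilde y_{ij}|}{\sqrt2}\le\sqrt\Lambda-2\sqrt{\log\Lambda}+C\le\sqrt\Lambda-g,\qquad g=\Big(\frac{15}4\log\Lambda\Big)^{1/2}.
$$

Take $p=\sqrt\Lambda/g\ge2$. The $L^{p/(p-1)}$ norm of $\mathcal E(\tilde y_{ij})$ equals $\exp\{|\tilde y_{ij}|^2/(2p-2)\}$. Apply Hölder's inequality jointly in $G$ and a uniformly chosen $(i,j)$. By (S4),
$$
\operatorname{avg}_{ij}\mathsf E\{\tilde\xi_{ij}\,\mathcal E(\tilde y_{ij})\}
\le\exp\Big\{-\frac\Lambda p+\frac{(\sqrt\Lambda-g)^2}{p-1}\Big\}=e^{-g^2}=\Lambda^{-15/4}.
$$
Hence $\operatorname{avg}_{ij}|I_{ij}|\le C\Lambda^{3/2-15/4}=C\Lambda^{-9/4}$. $\square$

### S.2 The Two Reductions

The proofs below combine a smooth maximum with Lindeberg and Slepian interpolation, a standard approach (see Chernozhukov, Chetverikov and Kato, 2013). For sub-Gaussian components with $(\log d)^3(\log n)^2=o(n)$, the Gaussian approximation in Lemma 1 also follows from Corollary 2 of Chernozhukov, Chetverikov, Kato and Koike (2026). We need only thresholds near $u(0)$, where a short direct argument covers all of (C1).

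Write $u_0=u(0)$. For an array $y$ with at most $d$ entries, and for $\theta\ge2$ and $c>0$, put
$$
L(y)=\beta(|y|_\infty-u_0),\qquad S_\theta(y)=\sum_{i,j}\sum_\pm e^{\theta\beta(\pm y_{ij}-u_0)},\qquad \psi(y)=e^{-cS_\theta(y)}.
$$
For a standard normal $\zeta$, the inequality $\phi(u_0-r)\le\phi(u_0)e^{u_0r}$ gives
$$
\mathsf E\min\{1,e^{\theta\beta(\zeta-u_0)}\}\le\bar\Phi(u_0)+\frac{\phi(u_0)}{\theta\beta-u_0}\le\frac Cd. \tag{S5}
$$

**Lemma 4.** *Let $U$ and $Z$ be sequences of random arrays with at most $d$ entries, and let each entry of $Z$ be standard normal. Suppose that $\mathsf E\psi(U)-\mathsf E\psi(Z)\to0$ for all fixed $\theta\ge2$ and $c>0$. Then $|U|_\infty=O_P(\beta)$. Moreover, for every $x$ and every $\varepsilon_n=o_P(1/\beta)$,*
$$
\mathsf P\{|U|_\infty+\varepsilon_n\le u(x)\}-\mathsf P\{|Z|_\infty\le u(x)\}\to0.
$$

**Proof.** By (3) and a union bound, $\limsup_n\mathsf P\{L(Z)>R\}\le e^{-R}$. On $\{L(Z)\le R\}$, with $R>0$, each term of $S_2(Z)$ is at most $e^{2R}$ times its minimum with $1$. So $S_2(Z)$ is tight, by (S5). Since $(1-e^{-1})\mathsf P(S_2>1/c)\le1-\mathsf Ee^{-cS_2}$, the hypothesis shows that $S_2(U)$ is tight too.

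For any array,
$$
e^{\theta L}\le S_\theta\le e^{(\theta-2)L}S_2.
$$
In particular $|U|_\infty=O_P(\beta)$. Fix $r\in\mathbb R$ and $\varepsilon>0$, and take $c=e^{-\theta r}$. If $L>r+\varepsilon$, then $cS_\theta\ge e^{\theta\varepsilon}$. If $L\le r-\varepsilon$, then $cS_\theta\le e^{-2r-(\theta-2)\varepsilon}S_2$. For both arrays, $\mathsf E\psi$ therefore lies between $\mathsf P(L\le r-\varepsilon)$ and $\mathsf P(L\le r+\varepsilon)$, up to an error that vanishes as $n\to\infty$ and then $\theta\to\infty$. Consequently, for all $r$ and $\varepsilon$,
$$
\mathsf P\{L(Z)\le r-2\varepsilon\}-o(1)\le\mathsf P\{L(U)\le r\}\le\mathsf P\{L(Z)\le r+2\varepsilon\}+o(1).
$$
By (3) and a union bound, $\limsup_n\mathsf P\{|L(Z)-r|\le\varepsilon\}\le e^{-r}(e^\varepsilon-e^{-\varepsilon})$. Since $\beta\{u(x)-u_0\}\to x/2$ and $\beta\varepsilon_n=o_P(1)$, the claim follows by letting $\varepsilon\to0$. $\square$

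**Proof of Lemma 1.** We may assume that the components are standardized. Let
$$
U_{ij}=n^{-1/2}\sum_{k=1}^nX_{k,s,i}X_{k,t,j}.
$$
Under $\mathrm H_0$ the array $(X_{k,s,i}X_{k,t,j})_{i,j}$ is centered with covariance $\Upsilon_{ss}\otimes\Upsilon_{tt}$, and its entries have bounded third absolute moments.

Fix $\theta$ and $c$. Let $\pi_{ij}(y)$ be the fraction of $S_\theta(y)$ contributed by entry $(i,j)$, so that $\sum\pi_{ij}(y)=1$. The directional derivatives of $\log S_\theta$ are cumulants under the normalized terms of $S_\theta$. Also $\psi$ is a function of $\log S_\theta$ with bounded derivatives. By the chain rule and Hölder's inequality, for any direction $y'$,
$$
|\partial_{y'}^p\psi(y)|\le C\sum_{i,j}\pi_{ij}(y)\,|\beta y'_{ij}|^p,\qquad p=1,2,3.
$$
If $\beta|y'|_\infty\le1$, then $\pi_{ij}(y+ry')\le e^{2\theta}\pi_{ij}(y)$ for $0\le r\le1$. The remainder in the second order Taylor expansion of $\psi(y+y')$ about $y$ is therefore at most
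$$
C\sum_{i,j}\pi_{ij}(y)|\beta y'_{ij}|^3+C\,I\{\beta|y'|_\infty>1\}.
$$
When $\beta|y'|_\infty>1$, this bound follows by estimating each term of the expansion separately and using $r,r^2\le1+r^3$ for $r\ge0$.

Replace the summands of $U$, one at a time, by independent Gaussian arrays with the same mean and covariance. The weights $\pi_{ij}$ are independent of the summand being replaced. We obtain
$$
|\mathsf E\psi(U)-\mathsf E\psi(Z)|\le\frac{C\beta^3}{\sqrt n}+Cnd\Big\{\max_{i,j}\mathsf P\Big(|X_{1,s,i}X_{1,t,j}|>\frac{\sqrt n}\beta\Big)+\bar\Phi\Big(\frac{\sqrt n}\beta\Big)\Big\}.
$$
Under either part of (C1), $\beta^6=o(n)$, so the first and last terms vanish. Under (i) the middle term is at most $Cnd\,e^{-\eta_0\sqrt n/\beta}=o(1)$. Under (ii), with $p=4\gamma_1+4+\epsilon$, independence and Markov's inequality bound it by $Cnd(\beta/\sqrt n)^p=O(\beta^pn^{-\epsilon/2})=o(1)$. Lemma 4 therefore applies.

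It remains to account for centering and scaling. With $\bar X_{v,i}$ and $\hat\sigma_{v,i}^2$ the sample means and variances,
$$
\sqrt n\,\hat\rho_{st,ij}=\frac{U_{ij}-\sqrt n\,\bar X_{s,i}\bar X_{t,j}}{\hat\sigma_{s,i}\hat\sigma_{t,j}}.
$$
Let $A_1=\max_{v,i}|\bar X_{v,i}|$ and $A_2=\max_{v,i}|n^{-1}\sum_kX_{k,v,i}^2-1|$. Under (i), Bernstein's inequality shows that both are $O_P(\beta/\sqrt n)$. Under (ii), put $q_0=\max(q_s,q_t)$. The Marcinkiewicz–Zygmund inequality gives
$$
A_1=O_P(q_0^{1/p}n^{-1/2}),\qquad A_2=O_P(q_0^{2/p}n^{-1/2}),
$$
and $q_0^{1/p}=O(n^{1/4-c'})$ for some $c'>0$.

In both cases $\sqrt nA_1^2=o_P(1/\beta)$ and $A_2+A_1^2=o_P(\beta^{-2})$. Since $|U|_\infty=O_P(\beta)$, it follows that
$$
\sqrt n\max_{i,j}|\hat\rho_{st,ij}|=|U|_\infty+o_P(1/\beta).
$$
Lemma 4 completes the proof. $\square$

**Proof of Lemma 2.** Delete the rows in $\mathcal M_s$ and the columns in $\mathcal M_t$ from both arrays. This removes $o(d)$ entries, so by (3) it changes both probabilities by $o(1)$.

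We change one region at a time, and by symmetry we treat only region $s$. Let $A$ and $\tilde A$ be the remaining submatrices of $\Upsilon_{ss}$ and $\tilde\Upsilon_s$. Let $B$ be any correlation matrix of order at most $q_t$. For $r\in[0,1]$, let $Z^r$ be centered Gaussian with covariance $\{(1-r)A+r\tilde A\}\otimes B$.

Fix $\theta$ and $c$. Write $cS_\theta(Z^r)=\sum_iR_i$, where $R_i$ collects the terms of row $i$. For $i\ne i'$,
$$
\sum_{j,j'}|\partial_{ij}\partial_{i'j'}\psi(Z^r)|\le\theta^2\beta^2R_iR_{i'}\,\psi(Z^r).
$$
The matrices $A$ and $\tilde A$ have the same diagonal. The Gaussian interpolation formula therefore gives
$$
\Big|\frac{\mathrm d}{\mathrm dr}\mathsf E\psi(Z^r)\Big|\le\frac{\theta^2\beta^2}2\sum_{i\ne i'}|A_{ii'}-\tilde A_{ii'}|\ \mathsf E\{R_iR_{i'}\,\psi(Z^r)\}.
$$
Since $(\sum_iR_i)^2\exp(-\sum_iR_i)\le1$, the pairs with $|A_{ii'}-\tilde A_{ii'}|\le\delta_n$ contribute at most $C\beta^2\delta_n=o(1)$.

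There are at most $q_s^{1+\gamma}$ other pairs. For each of them,
$$
R_iR_{i'}\psi(Z^r)\le\min(R_i,1)\min(R_{i'},1),
$$
and (S5) gives $\mathsf E\min(R_i,1)\le Cq_t/d=C/q_s$. Rows $i$ and $i'$ of $Z^r$ have the joint law of $(B^{1/2}\zeta,B^{1/2}\zeta')$, with $\zeta,\zeta'$ as in (4) and $|\rho|\le\rho_0$. By (4), these pairs contribute at most
$$
C\beta^2\,q_s^{\,1+\gamma-2/(1+\rho_0)}.
$$
This tends to zero, because $\gamma<(1-\rho_0)/(1+\rho_0)$ and $\log q_s\asymp\log d$.

Both bounds are uniform in $r$, so $\mathsf E\psi(Z^0)-\mathsf E\psi(Z^1)\to0$. Lemma 4 completes the proof. $\square$
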